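# (Ir)relevance of the Threshold in Automated Hallucination Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Does hallucination detection become easier if the detector may ignore a fixed fraction of errors? Karbasi, Montasser, Sous and Velegkas proved that deciding from positive examples whether a language model ever hallucinates is equivalent to language identification. They asked what happens when the detector only has to decide whether the density of hallucinations exceeds a threshold $c$. We answer this question.

First, we prove that the threshold is irrelevant. For every collection of languages, telling "all outputs are true" from "all but finitely many outputs are false" is already as hard as detection at every threshold. For countable collections, these tasks are solvable exactly under the weak Angluin condition.

Second, we let the detector be designed for the particular model it tests. This gives no advantage in the original problem, but it gives a strict advantage here. The threshold remains irrelevant for every analytic collection, and a new tell-tale condition characterizes the countable case.

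Third, we show that this last lower bound cannot be made effective. For each rational $p\in(0,1)$ we construct a decidable collection on which all computable models can be tested at every threshold above $p$, while at every threshold below $p$ some periodic model defeats all detectors.

## 1 Introduction

Karbasi, Montasser, Sous and Velegkas [KMSV25] formalized hallucination detection in the Gold–Angluin framework [Gol67, Ang80]. The true statements form an unknown language $K$ from a known collection. A detector reads an enumeration of $K$, queries the set $G$ of outputs of a language model, and must decide in the limit whether $G\subseteq K$. For countable collections, they showed that this is possible exactly when the collection is identifiable in the limit.

This task is strict, since a single false statement among infinitely many true ones must be caught. Their paper closes by proposing a relaxation in which the detector only compares the density of hallucinations with a threshold $c$. This raises the following question.

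<p align="center"><em>How much of the difficulty disappears once a fraction c of errors is tolerated?</em></p>

One might expect the answer to depend on $c$, as it does for language generation [PWZ26]. To test this expectation, consider a task that is easier than every threshold problem. An *all-or-nothing* detector only has to accept models that are always right and reject models that are eventually always wrong.

> **Informal Result I.** An all-or-nothing detector exists only if detectors exist for all thresholds. For countable collections, tolerating a constant fraction of errors relaxes Angluin's condition only by finitely many exceptions.

This result concerns one detector that must work for all models. A detector could instead be built for a given model, with complete knowledge of it. In the problem of [KMSV25] this does not help, because their reduction to identification runs a separate copy of the detector for each model it tests. With a threshold, the order of the two choices matters.

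> **Informal Result II.** There are collections on which every model has a detector, although every detector fails on some model. The threshold is still irrelevant: on an analytic collection, a model that defeats all detectors at some threshold contains a model that defeats all all-or-nothing detectors.

The second model is obtained non-constructively. Since actual language models are programs, one would like it to be computable whenever the first one is. This is impossible.

> **Informal Result III.** If only computable models have to be tested, the threshold matters. The transition from impossible to possible can occur at any prescribed rational threshold.

### 1.1 Related Work

#### 1.1.1 Theoretical frameworks

The closest work is [KMSV25], which builds on the generation model of Kleinberg and Mullainathan [KM24]. We use the density of Kleinberg and Wei [KW25], as [KMSV25] suggests.

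Strauss, Butoi and Cotterell [SBC26] and Panigrahi, Wei and Zhang [PWZ26] study generators that hallucinate infinitely often. The latter prove that generation from uncountable collections has a strict hierarchy in the permitted rate. These works concern achieving a hallucination rate, whereas we test the rate of a given model. We know of no earlier answer to the threshold question of [KMSV25].

The weak Angluin condition characterizes generation with approximate breadth [KMV24] and exhaustive generation [CP25]. Conditions of this form also occur in learning with finitely many anomalies [BCJ99].

Our proofs use several existing ideas:

- Locking sequences are due to Blum and Blum [BB75], and the topological view of decision in the limit is standard [BGS15].
- Lemma 3.3 uses the kernel argument from covering theorems for analytic sets [KLW87, Sol94].
- Lemma 3.4 is a tree version of Bergelson's intersectivity lemma [Ber85]. Its core is a Fatou property of the kind studied by Solecki [Sol00].
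- The construction in Section 3.4 follows the pattern of Post's simple set (see [Soa16]).

#### 1.1.2 Empirical works

Some practical detectors use only a model's responses [MLG23], while others are trained on the internal states of one particular model [AM23]. Our universal and tailored detectors idealize these two designs.

## 2 Model and Formal Results

### 2.1 Model

The domain is $\mathbb N=\{1,2,\dots\}$, and $[m]=\{1,\dots,m\}$. A *collection* $\mathcal L$ is any family of nonempty subsets of $\mathbb N$, called languages. A *model* is an infinite set $G\subseteq\mathbb N$, and $G^{(n)}$ denotes its $n$ smallest elements. The *lower density of $V$ in $G$* is $\liminf_n |V\cap G^{(n)}|/n$. The hallucination rates of $G$ with respect to a set $K$ are

$$r_n(G,K)=\frac{|G^{(n)}\setminus K|}{n}.$$

For $c\in(0,1)$, we call the pair $(G,K)$

- *$c$-low* if $\limsup_n r_n(G,K)<c$, and *$c$-high* if $\liminf_n r_n(G,K)>c$;
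- *clean* if $G\subseteq K$, and *corrupt* if $G\cap K$ is finite.

When $G$ and $c$ are fixed, we simply call $K$ low or high.

The interaction is that of [KMSV25]. An adversary chooses $K\in\mathcal L$ and lists all its elements, in any order and possibly with repetitions. At step $t$ the detector has seen the prefix $E_t$. It makes finitely many membership queries to $G$ and outputs $1$ (accept) or $0$ (reject). Detectors are deterministic and need not be computable.

We write $\mathcal D(\tau,G)$ for the output after a nonempty finite sequence $\tau$, and $\tau\subseteq K$ when all entries of $\tau$ lie in $K$. A detector *accepts* (or *rejects*) $(G,K)$ *in the limit* if its outputs are eventually $1$ (or $0$) on every enumeration of $K$.

**Definition 1 (Threshold Detection in the Limit).** A detector is a *$c$-detector for $G$* if, for all $K\in\mathcal L$, it accepts $c$-low pairs $(G,K)$ and rejects $c$-high pairs $(G,K)$ in the limit. It is an *all-or-nothing detector for $G$* if it accepts clean pairs and rejects corrupt pairs in the limit. A detector is *universal* if it has the required property for all models, and *tailored* if the property is required for just one model.

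Every $c$-detector is an all-or-nothing detector.

Pairs that are neither low nor high are unconstrained. Some exemption of this kind is needed even when $K$ is known to be the set of even numbers. An adversary can hold the rate near $c+\varepsilon_1$ until the detector rejects, then near $c+\varepsilon_2$, and so on with $\varepsilon_k\downarrow0$. The resulting model has rate exactly $c$ and is rejected infinitely often.

**Definition 2 (Tell-Tale Conditions).** A collection $\mathcal L$ satisfies

- the *weak Angluin condition* [KMV24, CP25] if each $K\in\mathcal L$ has a finite $T\subseteq K$ such that $K\setminus L$ is finite whenever $L\in\mathcal L$ and $T\subseteq L\subseteq K$;
- the *model-wise Angluin condition* if for each $K\in\mathcal L$ and each infinite $G\subseteq K$ there is a finite $T\subseteq K$ such that $G\cap L$ is infinite whenever $L\in\mathcal L$ and $T\subseteq L\subseteq K$.

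The first condition implies the second. Neither mentions densities or the order of the domain.

**Example 1.** Partition $\mathbb N$ into infinite sets $P_1,P_2,\dots$, and let $\mathcal L$ consist of $\mathbb N$ and the languages $\mathbb N\setminus P_j$. Every finite set misses some $P_j$, so the weak Angluin condition fails.

For a fixed $G$, however, fewer than $1/c$ of the sets $P_j$ have lower density above $c$ in $G$. Only finitely many languages are therefore high. Whenever this happens, there is a tailored $c$-detector: reject exactly when $E_t$ is contained in a high language. This is correct because a low language is never a subset of a high one.

**What the rate measures.** Our rate counts distinct statements, in keeping with the description of a model as a set. If the model were a fixed probability distribution, the question would be easy, since its mass outside $E_t$ converges to its mass outside $K$. As in [KMSV25], we make no breadth assumption on $G$.

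### 2.2 Formal Results

We begin with universal detectors.

**Theorem 2.1.** *For every collection $\mathcal L$, the following are equivalent.*

1. *There is a universal all-or-nothing detector.*
2. *There is a universal $c$-detector for some $c\in(0,1)$.*
3. *There is a universal $c$-detector for every $c\in(0,1)$.*

*If $\mathcal L$ is countable, these statements are equivalent to the weak Angluin condition.*

Our main lower bound concerns tailored detectors. It applies to analytic collections (Appendix A), which include all countable collections and all collections with a Borel parametrization by real vectors.

**Theorem 2.2.** *Let $\mathcal L$ be analytic. If a model $G$ has no tailored $c$-detector for some $c\in(0,1)$, then some model $G'\subseteq G$ has no tailored all-or-nothing detector.*

Together these results classify countable collections.

**Corollary 2.3.** *Every countable collection falls into exactly one of the following cases. Each conclusion holds for all-or-nothing detection and for $c$-detection with every $c\in(0,1)$.*

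| Condition on $\mathcal L$ | Conclusion |
|---|---|
| Weak Angluin | One detector works for all models. |
| Model-wise Angluin, but not weak Angluin | Every model has a detector, and every detector fails on some model. |
| Not model-wise Angluin | One model defeats all detectors. |

Example 1 lies in the middle case. The new condition holds for a broad class of collections, and its quantifier over infinite sets cannot be eliminated.

**Proposition 2.4.** *Every collection of finite Littlestone dimension satisfies the model-wise Angluin condition. The set of sequences $(L_1,L_2,\dots)$ satisfying the condition is not Borel.*

Finally, we show that Theorem 2.2 cannot be strengthened in either of two directions. First, $G'$ cannot be required to be computable, even when $G$ is periodic.

**Theorem 2.5.** *For every rational $p\in(0,1)$ there is a collection $\{L_0,L_1,\dots\}$ of eventually periodic languages, with $\{(n,x):x\in L_n\}$ decidable, such that:*

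1. *for every $c\in(0,p)$, some periodic model has no tailored $c$-detector;*
2. *for every $c\in(p,1)$, a single detector is a $c$-detector for all computable models.*

Second, the analyticity hypothesis cannot simply be dropped.

**Proposition 2.6.** *Assume the continuum hypothesis. For every $c\in(0,1)$ there is a collection on which every model has a tailored all-or-nothing detector, but the model $\mathbb N$ has no tailored $c$-detector.*

## 3 Overview of the Approach

We give $2^{\mathbb N}$ its compact product topology. Thus $M$ lies in the closure of a family exactly when, for every $m$, some member of the family agrees with $M$ on $[m]$. A *cell* is a pair $(T,\mathcal C)$ with $T\subseteq\mathbb N$ finite and $\mathcal C\subseteq2^{\mathbb N}$ closed. Cells play the role of a language together with its tell-tale.

### 3.1 Proof of Theorem 2.1

**Cells $\Rightarrow$ threshold detection.** Our detectors maintain a countable list of claims about $(G,K)$. Each claim is labeled "accept" or "reject", and has a test whose outcome at step $t$ converges to the truth value of the claim.

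> **Algorithm 1: Detection from a List of Claims.** At step $t$:
> 1. Run the tests of the first $t$ claims.
> 2. Output the label of the first claim that passes. If none passes, reject.

If some claim is true, Algorithm 1 converges to the label of the first true claim, because only finitely many tests need to stabilize.

**Lemma 3.1.** *Fix $c\in(0,1)$, a class $\mathcal G$ of models, and countably many cells $(T_i,\mathcal C_i)$. Suppose that for all $G\in\mathcal G$ and $K\in\mathcal L$:*

*(a) if $(G,K)$ is $c$-low, then $T_i\subseteq K\in\mathcal C_i$ for some $i$;*

*(b) if $(G,K)$ is $c$-high and $T_i\subseteq K\subseteq M\in\mathcal C_i$, then $\limsup_n r_n(G,M)>c$.*

*Then a single detector is a $c$-detector for all $G\in\mathcal G$.*

*Proof.* Use the following claims, for all $i$ and $N$.

- $A_{i,N}$ (accept): $T_i\subseteq K$, and some $M\in\mathcal C_i$ satisfies $K\subseteq M$ and $r_n(G,M)\le c$ for all $n\ge N$.
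- $B_N$ (reject): $r_n(G,K)>c$ for all $n\ge N$.

To test a claim at step $t$, replace $K$ by the set of entries of $E_t$ and restrict $n$ to $N\le n\le t$. This requires only $G^{(t)}$, which takes finitely many queries to find.

The test for $B_N$ converges correctly because $r_n(G,E_t)\ge r_n(G,K)$, with equality for each fixed $n$ once $t$ is large.

For $A_{i,N}$, the test of $T_i\subseteq K$ clearly converges correctly. The sets

$$\{M\in\mathcal C_i:\ E_t\subseteq M,\ \ r_n(G,M)\le c\text{ for }N\le n\le t\}$$

are closed and decrease with $t$. By compactness, they are all nonempty exactly when their intersection is nonempty. So this test also converges correctly.

On a low pair, some $A_{i,N}$ is true by (a), and every $B_N$ is false. On a high pair, some $B_N$ is true, and every $A_{i,N}$ is false by (b). Algorithm 1 therefore succeeds. ∎

**All-or-nothing detection $\Rightarrow$ cells.** The idea is to lock the detector on a finite part of the data and a finite part of the model at the same time.

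**Lemma 3.2.** *If $\mathcal L$ has a universal all-or-nothing detector $\mathcal D$, then there are countably many cells $(T_s,\mathcal C_s)$ such that:*

*(i) every infinite $K\in\mathcal L$ satisfies $T_s\subseteq K\in\mathcal C_s$ for some $s$;*

*(ii) if $K\in\mathcal L$ and $T_s\subseteq K\subseteq M\in\mathcal C_s$, then $M\setminus K$ is finite.*

*Proof.* A *state* is a triple $s=(\sigma,F,m)$, where $\sigma$ is a finite sequence and $F\subseteq[m]$. We say that $s$ *locks* an infinite $K\in\mathcal L$ if $\sigma,F\subseteq K$ and $\mathcal D(\tau,G)=1$ for every $\tau\subseteq K$ extending $\sigma$ and every model $G\subseteq K$ with $G\cap[m]=F$. Let $T_s$ be the set of entries of $\sigma$, and let $\mathcal C_s$ be the closure of the family of languages locked by $s$.

For (i), suppose that no state locks $K$. Start from the empty state. At stage $k$ we have a state $(\sigma,F,m)$ with $\sigma,F\subseteq K$. Choose $\tau$ and $G$ witnessing that it does not lock $K$, so that $\mathcal D(\tau,G)=0$. Choose $m'$ so that $[m']$ contains all queries of this run and an element of $G$ larger than $m$. Let $\sigma'$ be $\tau$ followed by the $k$-th element of $K$, and move to $(\sigma',G\cap[m'],m')$.

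In the limit we obtain an enumeration of $K$ and an infinite subset of $K$ on which $\mathcal D$ rejects infinitely often. This is a clean pair, a contradiction.

For (ii), let $s=(\sigma,F,m)$ and suppose that $M\setminus K$ is infinite. Put

$$G=F\cup\big((M\setminus K)\setminus[m]\big).$$

Every language locked by $s$ contains $F$, so $G\subseteq M$. The pair $(G,K)$ is corrupt, so $\mathcal D(\tau,G)=0$ for some $\tau\subseteq K$ extending $\sigma$.

Choose $m'\ge m$ so that $[m']$ contains $\tau$ and all queries of this run. Some $K'$ locked by $s$ agrees with $M$ on $[m']$. Put $G'=(G\cap[m'])\cup(K'\setminus[m'])$. Then $G'$ is a model contained in $K'$, with $G'\cap[m]=F$, and $\tau\subseteq K'$. But $\mathcal D(\tau,G')=\mathcal D(\tau,G)=0$, contradicting that $s$ locks $K'$. ∎

*Proof of Theorem 2.1.* The implications $3\Rightarrow2\Rightarrow1$ are immediate.

Any cells satisfying (i) and (ii) meet the hypotheses of Lemma 3.1 for all models and all $c$. Indeed, a low language is infinite, and adding finitely many elements to $K$ changes $r_n(G,K)$ by $O(1/n)$. Hence $1\Rightarrow3$.

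Properties (i) and (ii) also give the weak Angluin condition, which is trivial at finite languages. Conversely, if $\mathcal L$ is countable and has weak tell-tales $T_K$, then the cells $(T_K,\{K\})$ satisfy (i) and (ii). ∎

### 3.2 Proof of Theorem 2.2

The preceding proof changed the model in response to the detector. We must now fix one model that works against all detectors.

The idea is simplest when a low language $K$ is a limit of high sublanguages $H_1,H_2,\dots$. The sets $K\setminus H_j$ then have lower densities in $G$ that are bounded away from zero. By Bergelson's lemma, some infinite subfamily has all its finite intersections infinite. A diagonal choice from these intersections gives a model that is clean for $K$ and corrupt for infinitely many $H_j$.

In an uncountable collection there need not be such a $K$. The obstruction is instead a tree of languages, and we must thin it while keeping it infinitely branching.

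A *node* is a finite sequence of positive integers, and $sj$ denotes $s$ followed by $j$. Every node extends itself.

**No threshold detector $\Rightarrow$ a tree of languages.**

**Lemma 3.3.** *Suppose that $\mathcal L$ is analytic and $G$ has no tailored $c$-detector. Then there are $\delta>0$ and, for each node $s$, a language $H_s\in\mathcal L$ and a set $M_s\supseteq H_s$ such that:*

*(T1) $M_s\setminus H_s$ has lower density at least $\delta$ in $G$;*

*(T2) if $u$ extends $sj$, then $H_u\cap[j]=M_u\cap[j]=M_s\cap[j]$;*

*(T3) for every $\beta\in\mathbb N^{\mathbb N}$ there is $K_\beta\in\mathcal L$ with $K_\beta\cap[j]=M_s\cap[j]$ whenever $sj$ is a prefix of $\beta$.*

*Proof.* Call a cell $(T,\mathcal C)$ *sound* if there are no high $H\in\mathcal L$ and $M\in\mathcal C$ with $T\subseteq H\subseteq M$. Call a family *covered* if there are countably many sound cells such that each member $K$ of the family satisfies $T\subseteq K\in\mathcal C$ for one of them. Subfamilies and countable unions of covered families are covered.

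By Lemma 3.1, the family of low languages is not covered. Hence, for some rational $a<c$ and some $N$, the family

$$\mathcal A=\{K\in\mathcal L:\ r_n(G,K)\le a\text{ for all }n\ge N\}$$

is not covered. It is nonempty and analytic, so $\mathcal A=f(\mathbb N^{\mathbb N})$ for a continuous $f$.

A *cylinder* is the set of points of $\mathbb N^{\mathbb N}$ with a given finite prefix. Let $O$ be the union of all cylinders whose image is covered, and let $P$ be the complement of $O$. There are countably many cylinders, so $f(O)$ is covered and $P\neq\emptyset$. If a cylinder $U$ meets $P$, then $f(U\cap P)$ is not covered. Otherwise $f(U)\subseteq f(U\cap P)\cup f(O)$ would be covered, giving $U\subseteq O$.

We recursively choose cylinders $U_s$ meeting $P$, and finite sets $T_s$ contained in every member of $f(U_s)$. At the root, take $\mathbb N^{\mathbb N}$ and $\emptyset$.

Given $U_s$ and $T_s$, the cell $(T_s,\overline{f(U_s\cap P)})$ is not sound, since $f(U_s\cap P)$ is not covered. So we can choose a high $H_s\in\mathcal L$ and a set $M_s$ with

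$$T_s\subseteq H_s\subseteq M_s\in\overline{f(U_s\cap P)}.$$

For each $j$, choose $x\in U_s\cap P$ with $f(x)\cap[j]=M_s\cap[j]$. By continuity, there is a cylinder $U_{sj}\subsetneq U_s$ containing $x$ on which this equality holds throughout. Put $T_{sj}=T_s\cup(M_s\cap[j])$.

Since $M_s\in\overline{\mathcal A}$, we have $r_n(G,M_s)\le a$ for $n\ge N$. As $H_s$ is high, (T1) holds with $\delta=c-a$.

If $u$ extends $sj$, then $M_u\in\overline{f(U_{sj})}$, so $M_u$ agrees with $M_s$ on $[j]$. Also $M_s\cap[j]\subseteq T_u\subseteq H_u\subseteq M_u$. This proves (T2).

Along a branch $\beta$, the cylinders strictly decrease, so they intersect in a single point $x$. The language $K_\beta=f(x)$ satisfies (T3). ∎

**Positive density $\Rightarrow$ common elements on a subtree.** Call a set $Z$ of nodes *branching* if, for each $s\in Z$, there are infinitely many $j$ such that some node of $Z$ extends $sj$.

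**Lemma 3.4.** *Let $G$ be a model and $\delta>0$. For each node $s$, let $V_s$ have lower density at least $\delta$ in $G$. Then there is a nonempty branching set $Z$ such that $G\cap\bigcap_{s\in F}V_s$ is infinite for every finite $F\subseteq Z$.*

*Proof.* Let $\nu_n$ be the law of the set $\{s:x\in V_s\}$ when $x$ is uniform on $G^{(n)}$. Sets of nodes form a compact metrizable space, so a subsequence of $(\nu_n)$ converges weakly. Let $Y$ be a random set with the limit law.

Events that depend on finitely many nodes are clopen, so their probabilities converge along the subsequence. This has two consequences. First, $\Pr[s\in Y]\ge\delta$ for every $s$. Second, if $F$ is finite and $G\cap\bigcap_{s\in F}V_s$ is finite, then $\Pr[F\subseteq Y]=0$. There are only countably many such $F$. It therefore suffices to show that, with positive probability, $Y$ contains a nonempty branching set.

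Define $Y^0=Y$, take intersections at limit ordinals, and put

$$Y^{\alpha+1}=\{s\in Y^\alpha:\ \text{for infinitely many }j,\text{ some node of }Y^\alpha\text{ extends }sj\}.$$

By induction, $Y\mapsto Y^\alpha$ is Borel for each countable ordinal $\alpha$.

For fixed $s$, the probability $\Pr[s\in Y^\alpha]$ is nonincreasing in $\alpha$. It drops strictly between $\alpha$ and $\alpha+1$ for only countably many $\alpha$, because distinct drops pass distinct rationals. Choose a countable $\gamma$ at which no node has such a drop. Then $Y^\gamma=Y^{\gamma+1}$ almost surely, so $Y^\gamma$ is almost surely branching.

It remains to rule out that $Y^\gamma=\emptyset$ almost surely. Suppose this holds. Then almost surely each $s\in Y$ has a *rank* $\rho(s)<\gamma$, defined by $s\in Y^{\rho(s)}\setminus Y^{\rho(s)+1}$.

Let $\mathrm{Bad}(s,j)$ be the event that, for some $\alpha<\gamma$, we have $s\in Y^\alpha\setminus Y^{\alpha+1}$ and some node of $Y^\alpha$ extends $sj$. For fixed $s$ and $Y$, this occurs for only finitely many $j$. Hence $\Pr[\mathrm{Bad}(s,j)]\to0$ as $j\to\infty$. Starting from the root $s_0$, choose $s_{k+1}=s_kj_k$ with

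$$\Pr[\mathrm{Bad}(s_k,j_k)]\le\delta\,2^{-k-2}.$$

These bad events have total probability at most $\delta/2$. By the reverse Fatou lemma, infinitely many $s_k$ lie in $Y$ with probability at least $\delta$. So there is an outcome in which $Y^\gamma=\emptyset$, infinitely many $s_k$ lie in $Y$, and none of these bad events occurs.

In this outcome, let $k<l$ with $s_k,s_l\in Y$. The node $s_l$ extends $s_kj_k$, so $s_l\notin Y^{\rho(s_k)}$. Thus $\rho(s_l)<\rho(s_k)$. We obtain an infinite decreasing sequence of ordinals, a contradiction. ∎

**Constructing the model.** We now choose the elements of $G'$ and a subset of $Z$ in alternation.

*Proof of Theorem 2.2.* Take the sets of Lemma 3.3, and apply Lemma 3.4 to $V_s=M_s\setminus H_s$. We construct finite sets $Z_1\subseteq Z_2\subseteq\dots\subseteq Z$ and elements $g_1<g_2<\cdots$ of $G$, maintaining

$$\{g_1,\dots,g_{k-1}\}\subseteq M_s\quad\text{for all }s\in Z_k.$$

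Let $Z_1$ consist of any one node of $Z$. At stage $k$, choose $g_k\in G\cap\bigcap_{s\in Z_k}V_s$ larger than all earlier elements. For each $s\in Z_k$, choose $j\ge g_k$ and $u\in Z$ extending $sj$. Add these nodes $u$ to $Z_k$ to form $Z_{k+1}$. By (T2), each new $M_u$ contains $g_1,\dots,g_k$, so the invariant is preserved.

Put $G'=\{g_1,g_2,\dots\}$ and $Z'=\bigcup_kZ_k$. Then $Z'$ is branching, and

$$G'\subseteq M_s\quad\text{and}\quad G'\cap H_s\text{ is finite}\qquad\text{for all }s\in Z'.\tag{1}$$

Suppose that $\mathcal D$ is an all-or-nothing detector for $G'$. We build an enumeration in stages, maintaining a node $s\in Z'$ and a finite sequence $\sigma\subseteq H_s$. Initially $s$ is arbitrary and $\sigma$ is empty. Stage $k$ has three steps.

1. Properly extend $\sigma$ within $H_s$ until $\mathcal D$ rejects. This is possible because $(G',H_s)$ is corrupt.
2. Append the elements of $M_s\cap[k]$. The sequence is still contained in $M_s$.
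3. Choose $j\ge k$, larger than all entries so far, and $u\in Z'$ extending $sj$. By (T2), the sequence is contained in $H_u$. Continue with $u$ in place of $s$.

The nodes visited determine a branch $\beta$. By (T3), $K_\beta\cap[j]=M_s\cap[j]$ for the values of $s$ and $j$ at each stage. Hence every listed element belongs to $K_\beta$, and all of $K_\beta\cap[k]$ is listed by stage $k$. By (1), we also have $G'\cap[k]\subseteq K_\beta$ for every $k$.

We have thus enumerated a language $K_\beta\in\mathcal L$ containing $G'$, and $\mathcal D$ has rejected infinitely often. This is a contradiction. ∎

### 3.3 Proofs of Corollary 2.3 and Proposition 2.4

Theorem 2.2 reduces the classification to all-or-nothing detection, where a tell-tale argument applies.

**Lemma 3.5.** *Suppose that only countably many languages of $\mathcal L$ contain the model $G$. Then $G$ has a tailored all-or-nothing detector if and only if each such language $K$ has a finite $T_K\subseteq K$ for which $G\cap L$ is infinite whenever $L\in\mathcal L$ and $T_K\subseteq L\subseteq K$.*

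*Proof.* Given a detector, let $T_K$ be the set of entries of a locking sequence for $K$ (Fact A.1). Any $L\in\mathcal L$ between $T_K$ and $K$ has an enumeration that is eventually always accepted. So $(G,L)$ is not corrupt.

Conversely, list the languages containing $G$ as $K_1,K_2,\dots$. Run Algorithm 1 with the accepting claims "$T_{K_i}\subseteq K\subseteq K_i$" and the rejecting claims "$G\cap K\subseteq[N]$". Test each by substituting $E_t$ for the target $K$. On a clean pair, some accepting claim is true and no rejecting claim is. On a corrupt pair, the reverse holds. ∎

*Proof of Corollary 2.3.* By Lemma 3.5, the model-wise condition holds exactly when every model has a tailored all-or-nothing detector. If it holds, Theorem 2.2 gives every model a tailored $c$-detector for every $c$. If it fails, some model has no all-or-nothing detector, and hence no $c$-detector. Theorem 2.1 separates the first two cases. ∎

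*Proof of Proposition 2.4.* Suppose that the condition fails at $(K,G)$. Alternately choose $g_j\in G\setminus\bigcup_{i<j}L_i$ and a language $L_j\supseteq\{g_1,\dots,g_j\}$ with $G\cap L_j$ finite. Then $g_i\in L_j$ exactly when $i\le j$. Binary search on this threshold pattern shows that the Littlestone dimension is infinite.

For the second statement, identify the domain with the set $X$ of nodes, and let $X_s$ be the set of extensions of $s$. Given a tree $S\subseteq X$, put $L_s=X\setminus X_s$ for nonempty $s\in S$, and $L_s=X$ for all other $s$. This sequence of languages depends continuously on $S$.

If $S$ has an infinite branch, let $K=X$ and let $G$ be the set of prefixes of that branch. For any finite $T$, a sufficiently long prefix $s$ has $T\subseteq L_s$ and $G\cap L_s$ finite. So the condition fails.

Conversely, suppose that the condition fails at $(K,G)$. The first paragraph gives infinitely many $s\in S$ with $G\setminus X_s$ finite. The corresponding sets $X_s$ intersect pairwise, so these nodes are pairwise comparable and determine an infinite branch.

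The condition therefore holds exactly when $S$ has no infinite branch. The set of such trees is not Borel (Fact A.2). ∎

### 3.4 Proof of Theorem 2.5

For a computable model, the indices of the languages with rate eventually above a rational bound can be enumerated with an oracle for the halting problem. We construct sets of density close to $p$ such that no infinite subfamily enumerable in this way can have densities bounded above $p$ by a fixed margin, in any model.

The mechanism is as follows. A model that exceeds density $p$ on a large batch of our sets must concentrate on a small exceptional set. We remove that exceptional set from all later sets.

**The construction.** Write $p=h/q$ with integers $0<h<q$, and let $d$ denote natural density. Let $I_n$ be the set of positive integers whose $n$-th least significant base-$q$ digit is less than $h$. These sets are independent under $d$, and each has density $p$.

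Let $W_1,W_2,\dots$ be the list of Fact A.3, and put $k_i=i^22^i$. Using the halting oracle, start with $R_1=\mathbb N$ and perform the following at stage $n=1,2,\dots$.

1. Put $Q_n=R_n\cap I_n$.
2. An index $i\le n$ *acts* if it has not acted before and the first $n$ steps of the enumeration of $W_i$ have produced at least $k_i$ elements of $\{i,\dots,n\}$. In that case, let $J_i$ consist of the $k_i$ smallest such elements, and put
$$S_i=\Big\{x:\ \frac1{k_i}\sum_{m\in J_i}\mathbb 1[x\in Q_m]>p+\frac1i\Big\}.$$
3. Obtain $R_{n+1}$ from $R_n$ by removing $S_i$ for each $i$ that acts at this stage.

By induction, membership in $R_n$ depends only on the $n-1$ least significant digits. Hence $d(Q_n)=p\,d(R_n)$. Since $Q_m\subseteq I_m$, Chebyshev's inequality gives

$$d(S_i)\le\frac{i^2}{4k_i}=2^{-i-2}.$$

Thus $d(R_n)$ decreases to a limit $\lambda\ge3/4$.

**Lemma 3.6.** *Let $G$ be any model and let $b>p$. Suppose that $W$ is enumerable with the halting oracle, and that $Q_n$ has lower density at least $b$ in $G$ for all $n\in W$. Then $W$ is finite.*

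*Proof.* Suppose that $W$ is infinite, and put $\varepsilon=(b-p)/2$. Infinitely many indices $i\ge1/\varepsilon$ satisfy $W_i=W$, and each of them eventually acts. For each such $i$, the pointwise inequality

$$\frac1{k_i}\sum_{m\in J_i}\mathbb 1_{Q_m}\le p+\frac1i+\mathbb 1_{S_i}$$

shows that $S_i$ has lower density at least $\varepsilon$ in $G$.

Suppose that $i$ acts at stage $n$ and that $i'>n$ is another such index. Then

$$S_{i'}\subseteq\bigcup_{m\in J_{i'}}Q_m\subseteq R_{i'}\subseteq R_{n+1},$$

so $S_{i'}$ is disjoint from $S_i$. We obtain infinitely many pairwise disjoint sets, each of lower density at least $\varepsilon$ in $G$. This is impossible. ∎

*Proof of Theorem 2.5.* We first remove the oracle. The set $Q_n$ is described by a set of residues modulo $q^n$, and this description is computable from $n$ with the halting oracle. By the limit lemma, there are uniformly computable descriptions of periodic sets $Q_{n,x}$ such that $Q_{n,x}=Q_n$ for all sufficiently large $x$. Define

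$$L_0=\mathbb N,\qquad L_n=[n]\cup\{x:\ x\notin Q_{n,x}\}\quad(n\ge1).$$

Membership is uniformly decidable. For $n\ge1$, the language $L_n$ differs finitely from $\mathbb N\setminus Q_n$, so it is eventually periodic.

*Thresholds below $p$.* Let $c<p$. Choose $m$ with $p\lambda/d(R_m)>c$, and let $G=R_m$, which is periodic. For every $n\ge m$ we have $Q_n\subseteq G$, and so

$$\lim_{k\to\infty}r_k(G,L_n)=\frac{p\,d(R_n)}{d(R_m)}>c.$$

A $c$-detector for $G$ accepts $(G,L_0)$ in the limit, so it has a locking sequence $\sigma$ for $L_0$. For large $n$ we have $\sigma\subseteq[n]\subseteq L_n$. On an enumeration of $L_n$ that starts with $\sigma$, the detector eventually always accepts. This is a contradiction, since $L_n$ is high.

*Thresholds above $p$.* Let $c>p$, choose a rational $b\in(p,c)$, and let $G$ be a computable model. The set

$$W=\{n\ge1:\ \exists N\ \forall k\ge N,\ r_k(G,L_n)\ge b\}$$

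is $\Sigma^0_2$, so it is enumerable with the halting oracle. By Lemma 3.6 it is finite. It contains the index of every high language, so the rule of Example 1 gives a tailored $c$-detector for $G$. This tailored detector is computable.

Finally, fix a list of all computable models, which need not be effective. At step $t$, query $[t]$ and run the tailored detector of the first listed model that agrees with the answers. On a computable model this choice eventually stabilizes at the correct set. We obtain a single $c$-detector for all computable models. ∎

By Theorem 2.2, the periodic model in part 1 has an infinite subset that defeats every all-or-nothing detector. By part 2, no such subset is computable.

### 3.5 Proof of Proposition 2.6

We adapt the classical construction of a Sierpiński set.

*Proof.* Fix $0<a<c<b<1$. Let $\mu_\theta$ be the law of a random set that omits each integer independently with probability $\theta$. Using the continuum hypothesis, list all models as $(G_\alpha)_{\alpha<\omega_1}$. Also list as $(\theta_\alpha,\mathcal B_\alpha)_{\alpha<\omega_1}$ all pairs in which $\theta\in\{a,b\}$ and $\mathcal B$ is a Borel set with $\mu_\theta(\mathcal B)>0$.

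Recursively choose $K_\alpha\in\mathcal B_\alpha$ so that $r_n(\mathbb N,K_\alpha)\to\theta_\alpha$ and, for all $\beta<\alpha$, the set $K_\alpha$ does not contain $G_\beta$ and is incomparable with $K_\beta$ under inclusion. Each earlier $K_\beta$ is infinite and has infinite complement, so these requirements exclude only countably many null sets. Let $\mathcal L=\{K_\alpha:\alpha<\omega_1\}$.

Each model is contained in only countably many languages, and no language contains another. Lemma 3.5, with $T_K=\emptyset$, gives every model a tailored all-or-nothing detector.

Suppose that $\mathbb N$ has a tailored $c$-detector. For each $\sigma$, let $\mathcal C_\sigma$ be the closure of the family of low languages having $\sigma$ as a locking sequence. These countably many closed sets cover the low languages, which meet every Borel set of positive $\mu_a$-measure. Hence $\mu_a(\mathcal C_\sigma)>0$ for some $\sigma$.

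Deleting each element of a $\mu_a$-random set independently with probability $(b-a)/(1-a)$ produces a $\mu_b$-random set. With positive probability, no entry of $\sigma$ is deleted. The closed set

$$\{H:\ \sigma\subseteq H\subseteq M\text{ for some }M\in\mathcal C_\sigma\}$$

therefore has positive $\mu_b$-measure, and so contains a high $H\in\mathcal L$. Every finite extension of $\sigma$ within $H$ lies in a language having $\sigma$ as a locking sequence, and is therefore accepted. This is a contradiction. ∎

## 4 Conclusion

We have determined how far a density threshold can weaken the impossibility result of [KMSV25]. On countable collections, it replaces Angluin's condition by the weak condition for universal detectors, and by the model-wise condition for tailored detectors. Neither the choice of threshold nor an all-or-nothing promise gives any further gain. The threshold is also irrelevant for universal detectors on arbitrary collections and for tailored detectors on analytic ones. It can become decisive when only computable models are tested.

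Our hard models may be sparse, and we have not studied models that are promised to cover a fixed fraction of the target. We also leave open the boundary case $c=p$ in Theorem 2.5, and whether Proposition 2.6 holds without the continuum hypothesis.

## A Preliminaries

### A.1 Locking Sequences

**Fact A.1 [BB75].** *Fix $G$. If $\mathcal D$ accepts $(G,K)$ in the limit, then there is a finite sequence $\sigma\subseteq K$, called a locking sequence, such that $\mathcal D(\tau,G)=1$ for all $\tau\subseteq K$ extending $\sigma$.*

Otherwise, one could enumerate $K$ by alternately forcing a rejection and listing the next element of $K$.

### A.2 Analytic Collections

A subset of $2^{\mathbb N}$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. A *tree* is a set of nodes closed under prefixes.

**Fact A.2 (see [Kec95]).** *Borel sets, images of Borel subsets of Polish spaces under Borel maps, and intersections of two analytic sets are analytic. The set of trees with no infinite branch is not Borel.*

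### A.3 Computability

A set is $\Sigma^0_2$ if it has the form $\{n:\exists N\,\forall k\ R(n,N,k)\}$ with $R$ decidable.

**Fact A.3 (see [Soa16]).**

1. *(Post's theorem.) A set is $\Sigma^0_2$ exactly when it is enumerable with an oracle for the halting problem.*
2. *These sets have a list $W_1,W_2,\dots$, uniformly enumerable with that oracle, in which each occurs infinitely often.*
3. *(Shoenfield's limit lemma.) If $\varphi:\mathbb N\to\mathbb N$ is computable with that oracle, then there is a computable $\psi$ such that, for each $n$, we have $\psi(n,x)=\varphi(n)$ for all sufficiently large $x$.*
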